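\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tH}{\widetilde H}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title[Exact risk of overparameterized likelihood models]{Exact asymptotic risk of overparameterized likelihood models with dense and non-convex curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

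\begin{abstract}
We determine the asymptotic risk of the ridge-penalized maximum likelihood estimator when the number of parameters $p$ is proportional to the sample size $n$, for smooth models with no linear or multi-index structure. Nakada and Imaizumi bounded this risk up to a constant factor when the Hessian is close to the empirical Fisher information and the third derivatives vanish in the limit. We require neither property. The loss of one observation may be non-convex, with order $p$ negative Hessian eigenvalues of size $\sqrt p$. Our main conditions are that the penalty dominates the negative curvature on average, and that the derivative tensors of independent observations are nearly orthogonal. Every smooth risk then agrees, at a polynomial rate, with its mean under a Gaussian law. This law is uniquely determined by three equations that involve a single observation. The conclusion can fail at the boundary of the orthogonality condition. Under the hypotheses of Nakada and Imaizumi, we remove their conditional independence assumption and replace their bound by the exact risk, including the double descent limit. The theory applies to parallel and fully connected deep networks and to dense quadratic models when the penalty exceeds a constant.
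\end{abstract}

\maketitle

\section{Introduction}

This paper concerns maximum likelihood estimation in models with about as many parameters as observations. Let $z_1,\dots,z_n$ be i.i.d., let $\{f_\theta:\theta\in\R^p\}$ be a family of densities, and put $\ell(\theta;z)=-\log f_\theta(z)$. For a coefficient $\tau>0$, the estimator is
\begin{equation}\label{eq:est}
\hat\theta=\argmin_{\theta\in\R^p}L(\theta),\qquad L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_i)+\frac\tau2|\theta|^2 .
\end{equation}
Our aim is to compute the risk of $\hat\theta$ when $p/n\to\gamma\in(0,\infty)$, without prescribing how $\theta$ enters the likelihood.

This regime is where the double descent phenomenon occurs \cite{belkin}. Exact risk formulas are known for linear regression \cite{dobriban,hastie}, random features \cite{mei}, robust regression \cite{ekbbly,donoho,elkaroui,thrampoulidis}, logistic regression \cite{sur}, and Gaussian multi-index models \cite{asgari}. Recent work treats convex losses of a linear predictor with non-Gaussian covariates \cite{yaakoubi,louart,zhang}, and non-convex index models \cite{vilucchio,montanarisaeed,liu}.

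In all these results, one observation depends on $\theta$ through a bounded number of linear projections, so its Hessian has bounded rank. In a general likelihood the Hessian can have rank $p$, and the relevant directions can change with $\theta$. Particular Gaussian models of this kind have been analyzed by spin glass methods \cite{fyodorov}. General likelihood theory gives exact leading terms only when $p$ is much smaller than $n$ \cite{heshao,spokoiny}.

The result closest to ours in scope is that of Nakada and Imaizumi \cite{NI}. Suppose that the true parameter $\theta^*$ and $\hat\theta$ have norm at most $r_0$, and that the Fisher information $F$ has spectrum in $[\underline\lambda,\overline\lambda]$. Their main theorem states that, as $\tau\to\overline\tau\ge0$,
\begin{equation}\label{eq:NI}
\limsup\,(\hat\theta-\theta^*)^\top F(\hat\theta-\theta^*)\le 2\Bigl(1+\sqrt{\overline\lambda/\underline\lambda}\Bigr)^2\bigl(C_{\gamma,\overline\tau}\,h_{\gamma,\overline\tau}+\overline\lambda r_0^2\bigr).
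\end{equation}
Here $h_{\gamma,\overline\tau}$ is a limiting value of a Stieltjes transform and $C_{\gamma,\overline\tau}\in\{1,\overline\lambda/\underline\lambda\}$. Besides a log-concave score, the bound has three main hypotheses. The Hessian must be close to the empirical Fisher matrix, which excludes every regression model with Gaussian noise (Section~\ref{sec:interp}). The third derivatives must tend to zero, which excludes logistic regression. Finally, a sum of cross terms is assumed to vanish, and in the examples this is checked only numerically.

\subsection{Result Overview}
For a matrix $Q\succeq0$, define the \emph{effective score} $s=s(\theta,Q;z)$ by
\begin{equation}\label{eq:score}
s=\nabla\ell(\theta-Qs/n;z).
\end{equation}
Let $\vartheta\sim N(m,\Sigma)$ be independent of a single observation $z$, and evaluate $s$ and its $\theta$-derivative $\nabla s$ at $(\vartheta,Q;z)$. Consider the equations
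\begin{equation}\label{eq:FP}
\E[s]+\tau m=0,\qquad \Sigma=\frac1n\,Q\,\E[ss^\top]\,Q,\qquad Q^{-1}=\tau I+\E[\nabla s].
\end{equation}

\begin{theorem}[informal statement of Theorems~\ref{thm:fp} and \ref{thm:main}]
Under smoothness, curvature and incoherence conditions, \eqref{eq:FP} determines a unique pair $(m,\Sigma)$, and $\Psi(\hat\theta)-\E\Psi(\vartheta)\to0$ for every smooth function $\Psi$. In particular,
\[
(\hat\theta-\theta^*)^\top F(\hat\theta-\theta^*)=(m-\theta^*)^\top F(m-\theta^*)+\tr(F\Sigma)+o(1).
\]
In our main examples the error is at most $n^{-1/8+o(1)}$.
\end{theorem}

The theorem improves on \eqref{eq:NI} in three ways.
(i) It is an equality, with a finite-sample error bound.
(ii) It allows a Hessian far from the empirical Fisher matrix and diverging third derivatives. It needs no log-concavity and no assumption on cross terms.
(iii) It yields the exact risk under the hypotheses of \cite{NI} as well (Theorem~\ref{thm:NI}).

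To our knowledge, this is the first exact risk formula in the proportional regime for a general class of likelihoods without index structure. The class contains \emph{dense} models, in which the Hessian of one observation resembles a Wigner matrix with entries of order one. No penalty of constant size makes such a loss convex, and only the average over the sample has bounded negative curvature. We do require $L$ itself to be strongly convex. For index models, \cite{zhang} allows nonsmooth penalties and \cite{vilucchio,montanarisaeed,liu} allow non-convex objectives, and we do not recover those cases.

\subsection{Technical Point}
We start from the leave-one-out expansion of El Karoui and coauthors \cite{ekbbly,elkaroui}. For index models, that expansion closes on finitely many scalars. Here the unknowns are $p\times p$ matrices, which causes two difficulties.

First, the directions probed by a new observation depend on $\hat\theta$, which is correlated with the inverse Hessian $\hat Q$ of $L$. We therefore expand the pair $(\hat\theta,\hat Q)$ as a single variable. The correlation terms are controlled by the identity
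\[
\hs{\E[X\otimes Y]}^2=\E[\langle X,X'\rangle\langle Y,Y'\rangle],
\]
where $(X',Y')$ is an independent copy of $(X,Y)$. This is why our condition on higher derivatives concerns inner products between two observations. The derivatives themselves may be large.

Second, we need dimension-free stability of \eqref{eq:FP}. We couple two approximate solutions so that their cross-covariance also satisfies the second equation. The matrix terms in a monotonicity inequality then cancel. The coupling is a matrix analogue of the two-time correlation equation used for iterative algorithms in \cite{bolthausen,donoho}. For index models, existence and uniqueness have been studied variationally in \cite{bellec,asgari,zhang}.

\subsection{Notation}
We write $|v|$ for the Euclidean norm and $|v|_F^2=v^\top Fv$. For a tensor $X$, $\|X\|$ is the supremum of $|X[u_1,\dots,u_j]|$ over unit vectors. The entrywise inner product is $\langle\cdot,\cdot\rangle$, with norm $\hs{\cdot}$, and $\|\cdot\|_1$ is the trace norm of a matrix. Derivatives $\nabla^j$ act on the first argument unless stated otherwise. For a random tensor $X$ with an independent copy $X'$, put
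\[
\cN(X)=\bigl(\E\langle X,X'\rangle^2\bigr)^{1/4}.
\]

\section{Problem Setting and Basic Decomposition}

\subsection{Problem Setting}
Let $z$ have the law of $z_1$. This law, the loss $\ell$, and the numbers $p$ and $\tau$ may depend on $n$. Theorems~\ref{thm:fp} and \ref{thm:main} hold for general losses, and hence for misspecified models. When we refer to $\theta^*$, we assume that $z$ has density $f_{\theta^*}$, and we put $J=-\nabla\ell(\theta^*;z)$ and $F=\E[JJ^\top]$.

\subsection{Effective Score and Bias-Variance Decomposition}
Let $\cQ=\{Q:0\preceq Q\preceq(2/\tau)I\}$. For $Q\in\cQ$, equation \eqref{eq:score} has a unique solution under our assumptions (Lemma~\ref{lem:score}). We call $\theta^+=\theta-Qs/n$ the \emph{proximal point}. It describes where an estimator $\theta$ with inverse Hessian $Q$ moves when $z$ joins the sample. Differentiation gives
\begin{equation}\label{eq:Htilde}
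\tH:=\nabla s=H(I+QH/n)^{-1},\qquad H=\nabla^2\ell(\theta^+;z).
\end{equation}
For a loss of the form $\psi(x^\top\theta)$, the vector $s$ is $x$ times the effective score of \cite{donoho}, with parameter $x^\top Qx/n$.

A \emph{solution} of \eqref{eq:FP} is a triple with $\Sigma\succeq0$ and $Q\in\cQ$. It gives the decomposition $\E|\vartheta-\theta^*|_F^2=|m-\theta^*|_F^2+\tr(F\Sigma)$ into squared bias and variance. If $\theta^+$ is replaced by $\theta$ and $\vartheta$ by $m$, then $\Sigma$ becomes the classical sandwich covariance.

\section{Assumption and Main Result}

\subsection{Assumption}
Fix $b\ge1$ and positive constants $(c_q)_{q\ge2}$. All other constants are collected in one number $\Lambda\in[2,n]$, which may grow with $n$. We assume $p\le\Lambda n$ and $\Lambda^{-1}\le\tau\le\Lambda$.

\subsubsection{Basic Assumption}
To state tail conditions, we write the loss as an outer function of a nonlinear map. In regression, the map can be the residual of the network. The representation does not enter \eqref{eq:FP}.

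\begin{assumption}[Basic]\label{a:basic}
We have $\ell(\theta;z)=\psi(g(\theta;z);z)$, where $g(\cdot;z):\R^p\to\R^r$ and $\psi(\cdot;z):\R^r\to\R$ are $C^7$ and $r$ is arbitrary. For all $q\ge2$, all $\theta$ and $y$, and all unit vectors $u_1,\dots,u_j$:
\begin{enumerate}
\item[(i)] $\|\nabla^j\psi(y;z)\|\le\Lambda(1+|y|)^b$ for $1\le j\le7$;
\item[(ii)] $\|\nabla^jg(\theta;z)[u_1,\dots,u_j]\|_{L^q}\le c_q\Lambda(1+|\theta|)^b$ for $0\le j\le7$;
\item[(iii)] $n^{-1}\sum_i|\nabla^jg(\theta;z_i)[u_1,\dots,u_j]|^2\le U^2(1+|\theta|)^{2b}$ for $1\le j\le7$, where $U$ is a single random variable with $\|U\|_{L^q}\le c_q\Lambda n^{1/q}$.
\end{enumerate}
\end{assumption}

For affine $g$, condition (iii) bounds the norm of a sample covariance matrix.

\subsubsection{Assumption for Curvature}

\begin{assumption}[Bounded negative curvature]\label{a:curv}
The following hold.
\begin{enumerate}
\item[(i)] $\nabla^2\ell(\theta;z)\succeq-(n\tau/4)I$ for all $\theta$ and $z$.
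\item[(ii)] Let $h=h(z)$ and $v=v(z)$ have finite moments of all orders, and suppose that $\|h\|_{L^q}\le\frac4{n\tau}\sup_{\theta}\|\nabla\ell(\theta;z)\|_{L^q}$ for all $q\ge2$. Then, for all deterministic $\theta$ and $u$,
\[
\E\,\nabla^2\ell(\theta+h;z)[u+v,u+v]\ge-\tfrac\tau4\bigl(|u|^2+n\E|v|^2\bigr).
\]
\item[(iii)] For each $q\ge2$, with probability at least $1-c_qn^{-q}$, we have $n^{-1}\sum_{i=2}^n\nabla^2\ell(\theta;z_i)\succeq-(\tau/4)I$ for all $\theta$.
\end{enumerate}
\end{assumption}

Convex losses satisfy this for every $\tau>0$. Conditions (i) and (iii) make $L$ strongly convex, and (ii) is their population counterpart. Note the factor $n$ in (i).

\subsubsection{Assumption for Incoherence}

\begin{assumption}[Incoherence]\label{a:inc}
There is $\varepsilon\in[n^{-1/4},1]$ such that, for all $\theta$ and $Q\in\cQ$,
\[
\cN(\nabla^2\ell(\theta^+;z))\le\varepsilon n^{3/4}\Lambda(1+|\theta|)^b,\qquad
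\cN(\nabla^3\ell(\theta^+;z))\le\varepsilon n\Lambda(1+|\theta|)^b .
\]
\end{assumption}

The typical sizes of the two quantities are $n^{1/2}$ and $n^{3/4}$, so that $\varepsilon=n^{-1/4}$. These sizes occur both for tensor powers of a standard Gaussian vector and for tensors with independent standard entries.

\subsection{Main Statement}

\begin{theorem}[Fixed Point]\label{thm:fp}
Under Assumptions~\ref{a:basic} and \ref{a:curv}, the system \eqref{eq:FP} has a solution, and all solutions have the same $m$ and $\Sigma$.
\end{theorem}

\begin{theorem}[Asymptotic Risk]\label{thm:main}
Suppose Assumptions~\ref{a:basic}, \ref{a:curv} and \ref{a:inc} hold, and let $\vartheta\sim N(m,\Sigma)$ be given by \eqref{eq:FP}. Let $\Psi\in C^4(\R^p)$ satisfy $\|\nabla^j\Psi(\theta)\|\le\Lambda(1+|\theta|)^b$ for $1\le j\le4$. Then, for all $\alpha,q>0$, with probability at least $1-Cn^{-q}$, the minimizer $\hat\theta$ is unique and
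\[
|\Psi(\hat\theta)-\E\Psi(\vartheta)|\le\Lambda^cn^\alpha\sqrt\varepsilon .
\]
Here $c$ depends only on $b$, and $C$ depends only on $\alpha$, $q$, $b$ and the sequence $(c_{q'})_{q'\ge2}$.
\end{theorem}

\begin{corollary}[Estimation and Prediction Risk]\label{cor:risk}
Suppose in addition that $\Lambda=n^{o(1)}$, $|\theta^*|\le\Lambda$, and $\varepsilon\le n^{-\alpha_0}$ for a fixed $\alpha_0>0$. Then, almost surely,
\[
|\hat\theta-\theta^*|_F^2-|m-\theta^*|_F^2-\tr(F\Sigma)\to0,\qquad
\mathrm{KL}(f_{\theta^*}\|f_{\hat\theta})-\E\,\mathrm{KL}(f_{\theta^*}\|f_{\vartheta})\to0 .
\]
\end{corollary}

We next turn to the setting of \cite{NI}. Let $\Theta$ be a convex subset of the ball $\{|\theta|\le r_0\}$ that contains $\theta^*$ and on which $\ell$ is three times differentiable. Define $w=JJ^\top-\nabla^2\ell(\theta^*;z)$, $\hat F=n^{-1}\sum_iJ_iJ_i^\top$, and
\[
\nu^2=\|\E w^2\|,\qquad\kappa=\operatorname{ess\,sup}\|w\|,\qquad\beta_j=\sup_{z,\,\theta\in\Theta}\|\partial_{\theta_j}\nabla^2\ell(\theta;z)\| .
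\]

\begin{assumption}[Setting of \cite{NI}]\label{a:NI}
We have $p/n\to\gamma\in(0,\infty)$ and $\tau\to\overline\tau\in[0,\infty)$. The score $J$ has a log-concave density, $\E J=0$, $\E w=0$, and $\underline\lambda I\preceq F\preceq\overline\lambda I$ for positive constants $\underline\lambda,\overline\lambda$. Moreover,
\[
\frac{\nu^2\log p}p+\Bigl(\frac{\kappa\log p}p\Bigr)^2+\sum_{j=1}^p\beta_j^2=o(\tau^2).
\]
On an event $\mathcal E_n$ of probability tending to one, $\hat\theta\in\Theta$ and $\nabla L(\hat\theta)=0$. If $\overline\tau=0$, then $\gamma\ne1$, and on $\mathcal E_n$ the nonzero eigenvalues of $\hat F$ exceed a constant $\lambda_+>0$.
\end{assumption}

These conditions come from Assumptions 1--3 of \cite{NI}, its condition on $\tau$, and the likelihood identities and first-order condition used there. Its Assumption 4 on cross terms is omitted. The variance term of \cite{NI} is $V=\theta^*-\hat\theta-\tau(\nabla^2L(\theta^*))^{-1}\theta^*$.

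Put $d_j=n^{-1}\tr F^j(F+\lambda I)^{-j}$. For $t>0$, let $\lambda=\lambda(t)$ be the unique positive root of $t=\lambda(1-d_1)$, and define
\[
\mathcal V(t)=\frac{d_2}{1-d_2},\qquad
\cR(t)=\mathcal V(t)+\frac{\lambda^2\,\theta^{*\top}F(F+\lambda I)^{-2}\theta^*}{1-d_2}.
\]
These are the known variance and risk of linear ridge regression \cite{dobriban,hastie}.

\begin{theorem}[Exact Form of \eqref{eq:NI}]\label{thm:NI}
Under Assumption~\ref{a:NI} alone,
\[
|V|_F^2-\mathcal V(\tau)\to0\quad\text{and}\quad|\hat\theta-\theta^*|_F^2-\cR(\tau)\to0
\]
in probability. The convergence is almost sure if, almost surely, $\mathcal E_n$ holds for all large $n$.
\end{theorem}

\subsubsection{Double Descent Case ($\overline\tau=0$)}
For $\gamma<1$, both limits equal $\gamma/(1-\gamma)$, whatever $F$ is. For $\gamma>1$ and $F=I$, the variance tends to $1/(\gamma-1)$, and the risk has the further term $(1-1/\gamma)|\theta^*|^2$. In these cases the variance bound of \cite{NI} is at least eight times the true value.

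\subsubsection{Asymptotically Regularized Case ($\overline\tau>0$)}
The equation defining $h_{\gamma,\overline\tau}$ in \cite{NI} gives $h_{\gamma,\overline\tau}=\lim d_1/(1-d_1)$. Theorem~\ref{thm:NI} removes the prefactor in \eqref{eq:NI} and replaces $d_1$ by the smaller quantity $d_2$.

\subsection{Proof Outline of Theorem~\ref{thm:main}}
Write $\omega=(\theta,Q)$, and define the population maps
\[
\Gamma(\omega)=\E_z[s],\qquad B(\omega)=\E_z[\tH],\qquad G(\omega)=\E_z[ss^\top].
\]
Let $\omega_1=(\theta_1,Q_1)$ be the estimator and its inverse Hessian computed without $z_1$. Adding $z_1$ changes this pair by a linear function of $s$ and $\tH$, up to a smaller error (Lemma~\ref{lem:loo}). Incoherence then implies that $B(\omega_1)$ and $G(\omega_1)$ are nearly constant and that $\Gamma(\omega_1)$ is nearly affine in $\theta_1$ (Lemma~\ref{lem:conc}).

The identity $\hat Q\nabla^2L(\hat\theta)=I$ shows that $Q_1$ may be replaced by a deterministic matrix (Lemma~\ref{lem:res}). The identity $\nabla L(\hat\theta)=0$ gives a Stein equation, so $\theta_1$ may be replaced by a Gaussian vector (Lemma~\ref{lem:gauss}). The resulting parameters approximately solve \eqref{eq:FP}, and stability (Lemma~\ref{lem:stab}) completes the proof.

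\section{Asymptotic Risks of Specific Models}\label{sec:models}

In this section $p\le n^{1+o(1)}$ and $|\log\tau|=o(\log n)$, and $c_0$ is a fixed constant. A variable has \emph{bounded moments} if each of its $L^q$ norms is bounded uniformly in $n$ and in the unit vector $u$ involved.

\subsection{Models with Many Linear Predictors}

\begin{proposition}\label{prop:linear}
Let $\ell(\theta;z)=\psi(X\theta+x_0;z)$, where $X\in\R^{r\times p}$ and $x_0\in\R^r$ are functions of $z$, and $|Xu|$ and $|x_0|$ have bounded moments. Suppose that Assumption~\ref{a:basic}(i) holds with $\Lambda=c_0$, and that $\hs{\nabla^3\psi(y;z)[u]}\le c_0\sqrt k(1+|y|)^b$ for unit $u$ and some $k\in[1,n]$. If Assumption~\ref{a:curv} holds, then Assumptions~\ref{a:basic} and \ref{a:inc} hold with $\Lambda=n^{o(1)}$, $\varepsilon=(k/n)^{1/4}$, and a larger $b$.
\end{proposition}

One can take $k=r$ if $r\le n$, and $k=1$ for separable $\psi$ with any $r$. For convex $\psi$, the proposition allows $\tau\to0$.

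\subsection{Deep Neural Networks and Dense Models}
Consider labels $y\in\{-1,1\}$ and the logistic likelihood $\ell=\rho(y\varphi_\theta)$, where $\rho(t)=\log(1+e^{-t})$. We treat three models for $\varphi_\theta$.

\smallskip\noindent
\emph{(a) Parallel networks.} Let $\varphi_\theta=\sum_a\varphi_a(\theta_{[a]};x)$, where the disjoint blocks $\theta_{[a]}$ have at most $k\le n$ coordinates. Each subnetwork vanishes at $0$, and its derivatives of orders $1$ to $7$ are continuous with norm at most $c_0$ on $|\theta_{[a]}|\le2$. The variable $u^\top\nabla\varphi_0$ has bounded moments, as it does when the gradients of the blocks are independent and centered. This is the architecture of \cite{NI}, without the division by the number of blocks.

\smallskip\noindent
\emph{(b) Fully connected networks.} The depth $D$ is fixed, the width is $k=n^{o(1)}$, and
\[
a_1=\tanh(A_0x),\quad a_{l+1}=\tanh\bigl((W_l+k^{-1/2}A_l)a_l\bigr),\quad\varphi_\theta=(W_D+k^{-1/2}A_D)a_D .
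\]
The matrices $W_l$ are fixed with $\|W_l\|\le c_0$, and all layers $\theta=(A_0,\dots,A_D)$ are trained. The input has dimension at most $c_0n$, is $c_0$-sub-Gaussian, and satisfies $|x|\le c_0\sqrt n$.

\smallskip\noindent
\emph{(c) Dense quadratic models.} Let $\varphi_\theta=x^\top\theta+\theta^\top X\theta$ with $X$ symmetric and $p\le c_0n$. The pair $(x,X)$ is a $c_0$-sub-Gaussian vector, and $|x|,\|X\|\le c_0\sqrt n$. An example is a standard Gaussian vector and a Gaussian Wigner matrix, conditioned on these bounds.

\smallskip
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put $\pi(v)=\chi(|v|^2)v$. We \emph{localize} the models by applying $\pi$ to each block in (a), to $(A_1,\dots,A_D)$ in (b), and to $\theta$ in the quadratic term of (c).

\begin{proposition}\label{prop:nets}
There is a constant $\tau_0$, depending only on $c_0$ and the depth, such that the following holds for $\tau\ge\tau_0$. Localization does not change $\hat\theta$, and the localized models satisfy Assumptions~\ref{a:basic}--\ref{a:inc} with $\Lambda=n^{o(1)}$. One can take $\varepsilon=\max\{n^{-1/4},(k/n)^{1/2}\}$ in (a), and $\varepsilon=n^{-1/4}$ in (b) and (c).
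\end{proposition}

\section{Discussion}

\subsection{Interpretation of Results}\label{sec:interp}
When $H$ has rank one, \eqref{eq:Htilde} turns the last equation of \eqref{eq:FP} into an equation of Marchenko--Pastur type. When $H$ resembles a Wigner matrix, $\E\tH\approx\E H-\E[HQH]/n$, which gives the matrix Dyson equation \cite{ajanki}. Model (c) has both components, and both have order one.

Such models lie outside Assumption~\ref{a:NI}. So does every regression $y=\varphi_{\theta^*}(x)+e$ with independent $e\sim N(0,1)$. Indeed, $w=(e^2-1)\nabla\varphi\nabla\varphi^\top+e\nabla^2\varphi$, and therefore
\[
\nu^2\ge\frac{\E\tr w^2}p\ge\frac{2\E|\nabla\varphi|^4}p\ge\frac{2(\tr F)^2}p\ge2\underline\lambda^2p .
\]
In this larger class, $F$ and $\gamma$ do not determine the variance. A linear model with two independent responses per observation and covariates $N(0,I/2)$ has $F=I$, but its double descent peak is at $\gamma=2$.

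\subsection{Necessity of Assumption~\ref{a:inc}}
For $\Lambda=n^{o(1)}$, the error in Theorem~\ref{thm:main} vanishes as soon as $\varepsilon$ is polynomially small. It need not vanish at $\varepsilon=1$.

\begin{proposition}\label{prop:sharp}
There are losses with $p=3n$ and $\tau=1$ that satisfy Assumptions~\ref{a:basic}--\ref{a:inc} with constant $\Lambda$ and $\varepsilon=1$, such that the population loss $\Psi(\theta)=\E\ell(\theta;z)$ obeys $\limsup_n\{\E\Psi(\hat\theta)-\E\Psi(\vartheta)\}<0$.
\end{proposition}

\section{Conclusion and Future Research}
We have reduced the risk of a general penalized likelihood estimator to three equations for a single observation, and we have found the exact risk in the setting of \cite{NI}. The main limitation is Assumption~\ref{a:curv}. For the models of Proposition~\ref{prop:nets} it requires $\tau\ge\tau_0$, so we do not establish their double descent as $\tau\to0$. We also do not claim that the rate $n^{-1/8}$ or the number of derivatives is optimal.

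\appendix

\section{Properties of the Effective Score}\label{app:score}

\subsection{Conventions}
We write $Y\prec a$ if there is $c=c(b)$ such that $\|Y\|_{L^q}\le C\Lambda^cn^\alpha a$ for all $q\ge2$ and $\alpha>0$, with $C$ as in Theorem~\ref{thm:main}. If $Y$ depends on a deterministic parameter $\omega=(\theta,Q)$, we allow a further factor $(1+|\theta|)^c$. The bound then survives the substitution of a random $\omega$ that is independent of $z$ and has $|\theta|\prec1$. All bounds are uniform in indices and unit vectors. The relation is preserved by sums, products, conditional expectations, and maxima over $n$ indices. The symbol $O_\prec(a)$ denotes a term whose Euclidean or Hilbert--Schmidt norm is $\prec a$.

Let $\theta$ and the unit vectors $u_i$ be independent of $z$, with $|\theta|\prec1$. Let $\xi\prec n^{-1/2}$ be any random radius. Assumption~\ref{a:basic}(iii) gives $\|\nabla^{j+1}g(\theta';z)\|\le\sqrt nU(1+|\theta'|)^b$ for all $\theta'$. The mean value theorem, conditions (ii) and (i), and the chain rule now give
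\begin{equation}\label{eq:local}
\sup_{|h|\le\xi}|\nabla^jg(\theta+h;z)[u_1,\dots,u_j]|\prec1,\qquad
\sup_{|h|\le\xi}|\nabla^j\ell(\theta+h;z)[u_1,\dots,u_j]|\prec1,
\end{equation}
for $0\le j\le6$ and $1\le j\le6$, respectively.

Call a tensor $X=X(z)$ \emph{tame} if $X[u_1,\dots,u_j]\prec1$ for deterministic unit vectors. For a tame vector $v$, a tame matrix $X$, and a deterministic matrix $W$, Minkowski's inequality and the singular value decomposition give
\begin{equation}\label{eq:tame}
|Wv|\prec\hs W,\qquad\langle W,X\rangle\prec\|W\|_1\le\sqrt p\,\hs W .
\end{equation}
By conditioning, these bounds apply to $W$ independent of $z$. In particular, $|v|\prec\sqrt n$, $\hs X\prec n$, and $\langle v,v'\rangle\prec\sqrt n$ for an independent copy $v'$. Tameness is preserved by tensor products, and by contracting two indices against $\Delta/n$ when $\Delta$ is deterministic and $\|\Delta\|_1\prec n$.

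We give the space of pairs the norm $|\omega|^2=|\theta|^2+\hs Q^2/n$, and write $\nabla_\omega$ for the full derivative. A deterministic function on $\R^p\times\cQ$ is \emph{regular of order $j$} if its partial derivatives of total order $0,\dots,j$ have operator norm $\prec1$ when they are taken along unit vectors in $\theta$ and along symmetric matrices with $\|\Delta\|_1\le n$ in $Q$. Since $\|\Delta\|_1\le\sqrt p\hs\Delta$, the same bound then holds along all directions with $|\omega|\le1$.

\subsection{Regularity and Incoherence}

\begin{lemma}\label{lem:score}
Suppose Assumptions~\ref{a:basic} and \ref{a:curv} hold.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:score} has a unique solution, and $|\theta^+-\theta|\le4|\nabla\ell(\theta;z)|/(n\tau)$.
\item[(b)] The tensors $s$ and $\tH$ are tame, and $\Gamma$, $B$, $G$ are regular of order $4$.
\item[(c)] We have $B\succeq-(\tau/4)I$. For any two pairs $(\theta_a,Q_a)$, with $v_a=Q_as_a/\sqrt n$,
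\begin{equation}\label{eq:mono}
\E\langle s_1-s_2,\theta_1^+-\theta_2^+\rangle\ge-\tfrac\tau4\bigl(|\theta_1-\theta_2|^2+\E|v_1-v_2|^2\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Through $y=-Q^{1/2}s/\sqrt n$, solutions correspond bijectively to stationary points of $y\mapsto\ell(\theta+Q^{1/2}y/\sqrt n;z)+|y|^2/2$. This function is $\frac12$-strongly convex by Assumption~\ref{a:curv}(i). Its minimizer satisfies $|y|\le2|Q^{1/2}\nabla\ell(\theta;z)|/\sqrt n$, which gives the bound.

(b) By (a) and \eqref{eq:local}, the tensors $\nabla^j\ell(\theta^+;z)$ are tame for $1\le j\le6$. We have
\[
\tH=H-n^{-1}HQ^{1/2}(I+Q^{1/2}HQ^{1/2}/n)^{-1}Q^{1/2}H .
\]
The inverse has norm at most $2$ and $|Hu|\prec\sqrt n$, so $\tH$ is symmetric and tame. Put $R=(I+QH/n)^{-1}=I-Q\tH/n$. The implicit function theorem gives
\begin{equation}\label{eq:diff}
\begin{gathered}
d\theta^+=R(d\theta-dQ\,s/n),\qquad ds=\tH(d\theta-dQ\,s/n),\\
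d\tH=R^\top\nabla^3\ell(\theta^+;z)[d\theta^+]R-\tH\,dQ\,\tH/n .
\end{gathered}
\end{equation}
By induction, each derivative of $s$ of order at most $5$ is a finite sum of tensor products of copies of $\tH$ and $\nabla^j\ell(\theta^+;z)$, $j\le6$, contracted against $Q/n$ and against the directions $\Delta/n$. It is therefore tame. These moment bounds also justify differentiation under the expectation.

(c) Write $s_1-s_2$ as the integral of the Hessian along the segment from $\theta_2^+$ to $\theta_1^+$. Apply Assumption~\ref{a:curv}(ii) with $u=\theta_1-\theta_2$, $v=(v_2-v_1)/\sqrt n$, and $h$ a convex combination of the vectors $\theta_a^+-\theta_a$. This $h$ is allowed by (a), and \eqref{eq:mono} follows. Now take $Q_1=Q_2=Q$ and use $Q\succeq(\tau/2)Q^2$. We obtain $\E\langle s_1-s_2,\theta_1-\theta_2\rangle\ge-(\tau/4)|\theta_1-\theta_2|^2$, which is the bound on $B$.
\end{proof}

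\begin{lemma}\label{lem:inc}
Under Assumptions~\ref{a:basic}--\ref{a:inc}, we have $\cN(s)\prec n^{1/4}$, $\cN(\tH)\prec\varepsilon n^{3/4}$, and
\[
\hs{\nabla_\omega B}+\hs{\nabla_\omega G}\prec\varepsilon n .
\]
The restriction of $\nabla_\omega\Gamma$ to the $Q$-directions has Hilbert--Schmidt norm $\prec\varepsilon\sqrt n$.
\end{lemma}

\begin{proof}
The quantity $\cN(X)$ is the Schatten $4$-norm of the operator $a\mapsto\E[aX]$ on $L^2$, so it satisfies the triangle inequality. Introducing an independent copy gives
\begin{equation}\label{eq:two}
\hs{\E[X\otimes X]}=\cN(X)^2,\qquad\hs{\E[X\otimes Y]}\le\cN(X)\cN(Y).
\end{equation}
A tensor product of $j$ tame vectors has $\cN\prec n^{j/4}$. For a tame vector $v$ and a tame matrix $X$, we also have
\begin{equation}\label{eq:prod}
\cN(v\otimes X)\prec n^{1/4}(1+\cN(X)).
\end{equation}
To see this, put $Y_1=\langle X,X'\rangle\prec n^2$ and $Y_2=\langle v,v'\rangle\prec\sqrt n$. H\"older's inequality gives $\E Y_1^2Y_2^2\le(\E Y_1^2)^{1-t}(\E Y_1^2|Y_2|^{2/t})^t$, and $t>0$ can be arbitrarily small.

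Let $(\mu_a,e_a)$ be the eigenpairs of $Q/n$, so that $0\le\mu_a\le2/(n\tau)$ and $\sum_a\mu_a\prec1$. From $\tH=H-\sum_a\mu_aHe_a\otimes\tH e_a$ we get $\cN(\tH)\prec\varepsilon n^{3/4}+n^{1/2}\prec\varepsilon n^{3/4}$.

Put $S=\nabla^3\ell(\theta^+;z)$. By \eqref{eq:diff}, $\nabla^2s=S[R\cdot,R\cdot,R\cdot]$, where $R=I-\sum_a\mu_ae_a(\tH e_a)^\top$. Expand the three copies of $R$. A term with two or three factors $\tH$ is a combination, of total weight $\prec1$, of products of three tame vectors. It has $\cN\prec n^{3/4}$. A term with one factor is, up to sign and a permutation of indices, $\sum_a\mu_a\tH e_a\otimes S[e_a]$. The tensors $\E[S[e_a]\otimes S[e_a]]$ are disjoint blocks of $\E[S\otimes S]$, so $\sum_a\cN(S[e_a])^4\le\cN(S)^4$. Hence $\sum_a\mu_a\cN(S[e_a])\prec n^{-1/4}\cN(S)$. With \eqref{eq:prod}, this gives $\cN(\nabla^2s)\prec\varepsilon n$.

Now apply \eqref{eq:diff} and \eqref{eq:two}. The $\theta$-derivatives of $B$ and $G$ have Hilbert--Schmidt norms at most $\cN(\nabla^2s)$ and $2\cN(\tH)\cN(s)$. Our norm on $\omega$ multiplies the norm of a $Q$-derivative by $\sqrt n$. The $Q$-derivatives of $B$, $G$ and $\Gamma$ are thus bounded by
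\[
\frac{\cN(\nabla^2s)\cN(s)+\cN(\tH)^2}{\sqrt n},\qquad\frac{2\cN(\tH)\cN(s\otimes s)}{\sqrt n},\qquad\frac{\cN(\tH)\cN(s)}{\sqrt n},
\]
respectively. All these bounds have the claimed size.
\end{proof}

\section{Proof of Theorem~\ref{thm:fp}}

For a triple with $\Sigma\succeq0$ and invertible $Q\in\cQ$, define the \emph{size} as $1+|m|+n\|\Sigma\|+\|Q^{-1}\|$, and the \emph{residual} as
\[
|\E s+\tau m|+\|\Sigma-n^{-1}Q\E[ss^\top]Q\|_1+n^{-1}\|Q^{-1}-\tau I-\E\nabla s\|_1 .
\]

\begin{lemma}[Stability]\label{lem:stab}
Suppose Assumptions~\ref{a:basic} and \ref{a:curv} hold. Let $(m_1,\Sigma_1,Q_1)$ have residual $\eta$, let $(m_2,\Sigma_2,Q_2)$ be a solution, and let both have size at most $\Lambda_0$. Then the vectors $\vartheta_a\sim N(m_a,\Sigma_a)$ can be coupled so that $\|\vartheta_1-\vartheta_2\|_{L^2}\le C(\Lambda_0/\tau)\sqrt\eta$, where $C$ is absolute.
\end{lemma}

\begin{proof}
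Put $\zeta_a=\vartheta_a-m_a$, $K_a=Q_a^{-1}$, $s_a=s(\vartheta_a,Q_a;z)$, and $v_a=Q_as_a/\sqrt n$. Then $\E v_2v_2^\top=\Sigma_2$, and $\Sigma_1'=\E v_1v_1^\top$ satisfies $\|\Sigma_1-\Sigma_1'\|_1\le\eta$.

\emph{Step (i). Correction of $v_1$.} The Powers--St{\o}rmer inequality \cite{powers} states that $\hs{A^{1/2}-A'^{1/2}}^2\le\|A-A'\|_1$ for $A,A'\succeq0$. Thus $Z=\Sigma_1^{1/2}-\Sigma_1'^{1/2}$ has $\hs Z^2\le\eta$. Let $\bar v=\Sigma_1^{1/2}(\Sigma_1'^{1/2})^\dagger v_1$, where $\dagger$ is the pseudoinverse, and let $\Pi$ project onto the range of $\Sigma_1'$. Then
\[
\E|\bar v-v_1|^2=\hs{Z\Pi}^2\le\eta,\qquad\Sigma_1-\E\bar v\bar v^\top=Z(I-\Pi)Z\succeq0,
\]
and the last matrix has trace at most $\eta$.

\emph{Step (ii). The coupling.} The cross-covariances $X=\E\zeta_1\zeta_2^\top$ of jointly Gaussian couplings form a compact convex set. Take the pair independent of $z$. By Step (i), the continuous map $X\mapsto\E\bar vv_2^\top$ sends this set into itself. Brouwer's theorem gives a coupling with $X=\E\bar vv_2^\top$. Put $\varrho=\|\vartheta_1-\vartheta_2\|_{L^2}$. Then $\|\bar v-v_2\|_{L^2}\le\varrho$, and hence $\|v_1-v_2\|_{L^2}\le\varrho+\sqrt\eta$.

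\emph{Step (iii). The cancellation.} Let $K_+=K_1+K_2$. Gaussian integration by parts and the first and third equations of \eqref{eq:FP} give
\[
\E\langle s_1-s_2,\vartheta_1-\vartheta_2\rangle=-\tau\varrho^2+\tr(K_1\Sigma_1+K_2\Sigma_2-K_+X)+O(\Lambda_0\eta),
\]
where we used $\|X\|\le\Lambda_0/n$. Since $s_a=\sqrt nK_av_a$, we also have
\[
n^{-1/2}\E\langle s_1-s_2,v_1-v_2\rangle=\tr(K_1\Sigma_1'+K_2\Sigma_2)-\E\langle K_+v_1,v_2\rangle .
\]
Subtracting, and using $\vartheta_a^+=\vartheta_a-v_a/\sqrt n$, we find
\[
\E\langle s_1-s_2,\vartheta_1^+-\vartheta_2^+\rangle=-\tau\varrho^2+\E\langle K_+(v_1-\bar v),v_2\rangle+O(\Lambda_0\eta).
\]
In the middle term, replace $v_2$ by $(v_1+\bar v)/2$. The error is at most $2\Lambda_0\sqrt\eta(\varrho+\sqrt\eta)$, and the term becomes $\frac12\tr K_+(\Sigma_1'-\E\bar v\bar v^\top)=O(\Lambda_0\eta)$. By \eqref{eq:mono}, the left side is at least $-\frac\tau4(\varrho^2+(\varrho+\sqrt\eta)^2)$. As $\tau\le2\Lambda_0$, we conclude that $\tau\varrho^2\le C\Lambda_0(\eta+\varrho\sqrt\eta)$, which proves the lemma.
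\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
Uniqueness is Lemma~\ref{lem:stab} with $\eta=0$.

We next bound an arbitrary solution. Put $\varrho^2=\E|\vartheta|^2$. Integration by parts and \eqref{eq:FP} give
\[
\E\langle s,\vartheta^+\rangle=-\tau|m|^2+\tr((Q^{-1}-\tau I)\Sigma)-\tr(Q^{-1}\Sigma)=-\tau\varrho^2 .
\]
Applying \eqref{eq:mono} to $(\vartheta,Q)$ and $(0,0)$, we get
\[
\tfrac\tau2\varrho^2\le-\E\langle\nabla\ell(0;z),\vartheta^+\rangle\le\bigl(|\E\nabla\ell(0;z)|+n^{-1/2}\|\nabla\ell(0;z)\|_{L^2}\bigr)\varrho .
\]
Hence $\varrho\prec1$, and $|\vartheta|\prec1$ because $\vartheta$ is Gaussian. By \eqref{eq:FP} and Lemma~\ref{lem:score}(b), \emph{every solution has size $\prec1$}.

For $t\in[0,1]$, define
\[
\mathcal F_t(m,\Sigma,Q)=\Bigl(-\frac t\tau\E\Gamma(\vartheta,tQ),\ \frac{t^2}nQ\,\E G(\vartheta,tQ)\,Q,\ \bigl(\tau I+t\,\E B(\vartheta,tQ)\bigr)^{-1}\Bigr).
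\]
By Lemma~\ref{lem:score}, this is a continuous family of maps of the closed convex set $\R^p\times\{\Sigma\succeq0\}\times\cQ$ into itself, and $\mathcal F_0$ is constant. The fixed points of $\mathcal F_t$ are the solutions for the loss $t\ell$, so the preceding argument bounds them uniformly in $t$. Compose $\mathcal F_t$ with the projection onto this set. Homotopy invariance of the Brouwer degree on a large ball then gives a fixed point of $\mathcal F_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $L_i=L-\ell(\cdot;z_i)/n$. Let $\Omega_i$ be the event that $\nabla^2L_i\succeq(3\tau/4)I$ everywhere, and put $\Omega=\bigcap_i\Omega_i$. On $\Omega$, we have $\nabla^2L\succeq(\tau/2)I$. On $\Omega_i$, let $\omega_i=(\theta_i,Q_i)$ consist of the minimizer of $L_i$ and the inverse Hessian there. On $\Omega$, define $\hat\omega=(\hat\theta,\hat Q)$ from $L$ in the same way. Off the respective events, set the pairs to zero. Then $\omega_i$ is independent of $z_i$.

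Strong convexity and Assumption~\ref{a:basic} give $|\hat\theta|\le(2/\tau)|\nabla L(0)|\prec1$, and likewise $|\theta_i|\prec1$. Variables defined only on $\Omega$ are set to zero outside it. By Assumption~\ref{a:basic}, every variable below is $\prec n^{C}$ for some $C$. The probability of $\Omega^c$ decays faster than any power of $n$, so this event does not affect our estimates. We therefore compute on $\Omega$.

\subsection{Leave-One-Out Expansion}
Let $s_1$, $\tH_1$ and $\theta_1^+$ be evaluated at $(\omega_1;z_1)$. Put
\[
T=\nabla^3L_1(\theta_1),\qquad Q'=(\nabla^2L_1(\hat\theta))^{-1},\qquad\hat H=\nabla^2\ell(\hat\theta;z_1).
\]

\begin{lemma}\label{lem:loo}
Let $u,v$ be unit vectors independent of $z_1$. Then:
\begin{enumerate}
\item[(a)] $\hat\theta=\theta_1-Q_1s_1/n+O_\prec(n^{-1})$ and $\sup_{|x|=1}\hs{T[x]}\prec\sqrt n$;
\item[(b)] $\|Q'-Q_1\|\prec n^{-1/2}$ and $Q'=Q_1+Q_1T[Q_1s_1]Q_1/n+O_\prec(n^{-1/2})$;
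\item[(c)] $u^\top(\nabla\ell(\hat\theta;z_1)-s_1)\prec n^{-1/2}$, and $\hat Q\hat H=Q'(\tH_1+Y)$ for a matrix $Y$ with $u^\top Yv\prec n^{-1/2}$;
\item[(d)] $\hat Q=Q'-Q_1\tH_1Q_1/n+O_\prec(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step (i). Smoothness of $L_1$.} We have $|\hat\theta-\theta_i|\le2|\nabla\ell(\theta_i;z_i)|/(n\tau)\prec n^{-1/2}$. Hence all the $\theta_i$, together with $\theta_1^+$, lie in a ball $\mathbb B$ about $\hat\theta$ of radius $\prec n^{-1/2}$. Since $\theta_i$ is independent of $z_i$, the bounds \eqref{eq:local} hold for $z_i$ uniformly on $\mathbb B$. In particular, with $D_i(\theta)=\nabla g(\theta;z_i)$, the derivatives of $\psi$ are $\prec1$ and $\hs{D_i}\prec\sqrt n$, uniformly over $i$ and $\mathbb B$. Define
\[
|x|_*=|x|+\max_{i\ge2}\sup_{\theta\in\mathbb B}|D_i(\theta)x| .
\]
We claim that there is $\Xi\prec1$ such that, for all $x$ and all $\theta\in\mathbb B$,
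\begin{equation}\label{eq:smooth}
\|\nabla^3L_1[x]\|\le\Xi|x|_*,\qquad\hs{\nabla^3L_1[x]}\le\Xi\sqrt n|x|,\qquad\hs{\nabla^4L_1[x,x]}\le\Xi\sqrt n|x|_*^2 .
\end{equation}

Let $y,y'$ be the two free arguments. The chain rule gives a sum over partitions of the arguments, with one derivative of $g$ for each block. For the first and third bounds, estimate every singleton block $\{x\}$ by $|x|_*$. If at most two blocks remain, Cauchy--Schwarz and Assumption~\ref{a:basic}(iii) bound the operator norm of the average over $i$. Passing to the Hilbert--Schmidt norm costs a factor $\sqrt p$.

The only partitions not covered are $\{x\}\{y\}\{y'\}$ in the second bound and $\{x,x\}\{y\}\{y'\}$ in the third. For unit $x$, they give matrices $n^{-1}\sum_iD_i^\top C_iD_i$ with $n^{-1}\sum_i\|C_i\|^2\prec1$, uniformly in $x$ and $\theta$. The inner product of such a matrix with $W$ is at most $n^{-1}\sum_i\|C_i\|\hs{D_i}\hs{D_iW}$. By Cauchy--Schwarz and Assumption~\ref{a:basic}(iii), applied to the columns of $W$, this is at most $\Xi\sqrt n\hs W$. This proves \eqref{eq:smooth}.

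\emph{Step (ii). Proof of (a) and (b).} Put $\delta=-Q_1s_1/n$. For $i\ge2$, the matrix $D_i(\theta_1)Q_1$ is independent of $z_1$, so \eqref{eq:tame} gives $|D_i(\theta_1)\delta|\prec n^{-1/2}$. Also $\|D_i(\theta)-D_i(\theta_1)\|\prec1$ uniformly on $\mathbb B$. Hence $|\delta|_*\prec n^{-1/2}$. Since $\nabla^2L_1(\theta_1)\delta=-s_1/n$, Taylor's formula gives
\[
\nabla L(\theta_1^+)=\int_0^1(1-t)\nabla^3L_1(\theta_1+t\delta)[\delta,\delta]\,dt=O_\prec(n^{-1}).
\]
By strong convexity, $e=\hat\theta-\theta_1^+$ satisfies $|e|\prec n^{-1}$, and so $|e|_*\prec n^{-1/2}$. This proves (a).

By \eqref{eq:smooth}, the matrix $Q'^{-1}-Q_1^{-1}$ has operator norm $\prec n^{-1/2}$ and equals $T[\delta]+O_\prec(n^{-1/2})$. Applying the resolvent identity twice gives (b).

\emph{Step (iii). Proof of (c) and (d).} By \eqref{eq:local}, the vectors $\nabla^2\ell(\cdot;z_1)u$ and $\nabla^3\ell(\cdot;z_1)[u,v]$ have norm $\prec\sqrt n$ uniformly on $\mathbb B$. Since $|e|\prec n^{-1}$, the first claim of (c) follows. Likewise, $X=\hat H-\nabla^2\ell(\theta_1^+;z_1)$ satisfies
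\begin{equation}\label{eq:X}
u^\top Xv\prec n^{-1/2},\qquad|Xv|\prec1,\qquad\hs X\prec\sqrt n .
\end{equation}
Put $\tH'=\hat H(I+Q'\hat H/n)^{-1}=\hat H-\hat H\hat Q\hat H/n$. Then $\hat Q\hat H=Q'\tH'$, $\hat Q=Q'-Q'\tH'Q'/n$, and $|\tH'u|\prec\sqrt n$. With $R'=I-Q'\tH'/n$ and $R=I-Q_1\tH_1/n$, we have the identity
\[
Y:=\tH'-\tH_1=R'^\top XR-\tH'(Q'-Q_1)\tH_1/n .
\]
Here $R'u=u+O_\prec(n^{-1/2})$ and $Rv=v+O_\prec(n^{-1/2})$. Thus \eqref{eq:X} and (b) give $u^\top Yv\prec n^{-1/2}$. It follows that $\hs Y\prec\sqrt n$, and the formula for $\hat Q$ yields (d).
\end{proof}

Define the linear maps $\cA x=(-Q_1x,\,Q_1T[Q_1x]Q_1)$ and $\cA'X=(0,\,-Q_1XQ_1)$. They are independent of $z_1$. For the norm on pairs, their operator norms are $\prec1$ and $\prec n^{-1/2}$. Lemma~\ref{lem:loo} says that
\begin{equation}\label{eq:exp}
\hat\omega-\omega_1=n^{-1}(\cA s_1+\cA'\tH_1)+O_\prec(n^{-1}),\qquad|\hat\omega-\omega_1|\prec n^{-1/2}.
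\end{equation}

\subsection{Concentration}
Define the deterministic quantities
\[
\bar m=\E\theta_1,\quad\bar B=\E B(\omega_1),\quad\bar G=\E G(\omega_1),\quad\bar Q=(\tau I+\bar B)^{-1},\quad\bar\Sigma=\bar Q\bar G\bar Q/n .
\]
By Lemma~\ref{lem:score}, $\bar Q\in\cQ$ and the triple $(\bar m,\bar\Sigma,\bar Q)$ has size $\prec1$.

\begin{lemma}\label{lem:conc}
Let $f$ be a $C^2$ function on $\R^p\times\cQ$ with values in a Euclidean space. If $\hs{\nabla_\omega f(\omega_1)}\prec a$ and $\|\nabla_\omega^2f(\omega)\|\prec a$ for all $\omega$, then both $f(\hat\omega)$ and $f(\omega_1)$ equal $\E f(\omega_1)+O_\prec(a/\sqrt n)$. Consequently,
\begin{gather}
\hs{B(\omega_1)-\bar B}+\hs{G(\omega_1)-\bar G}\prec\varepsilon\sqrt n,\label{eq:BG}\\
\Gamma(\omega_1)=\E\Gamma(\omega_1)+\bar B(\theta_1-\bar m)+O_\prec(\varepsilon).\label{eq:affine}
\end{gather}
\end{lemma}

\begin{proof}
Apply \eqref{eq:tame} to each output coordinate and use Minkowski's inequality. This gives $|\nabla_\omega f(\omega_1)(\cA s_1+\cA'\tH_1)|\prec a$. By \eqref{eq:exp}, Taylor's formula and symmetry, $Y_i=f(\hat\omega)-f(\omega_i)$ satisfies $|Y_i|\prec a/n$ for every $i$.

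Since $f(\omega_i)$ does not depend on $z_i$, the $i$th martingale difference of $f(\hat\omega)$ is $\E[Y_i\mid z_1,\dots,z_i]-\E[Y_i\mid z_1,\dots,z_{i-1}]$. For $q\ge2$, Burkholder's inequality \cite{burkholder} bounds the $L^q$ norm of a Hilbert-valued martingale by $q-1$ times that of its square function. Hence
\[
\|f(\hat\omega)-\E f(\hat\omega)\|_{L^q}\le2(q-1)\Bigl(\sum_i\|Y_i\|_{L^q}^2\Bigr)^{1/2},
\]
which proves the first claim.

For $f=B$ and $f=G$, with the Hilbert--Schmidt norm on the values, the second derivatives are $\prec\sqrt n$. Lemma~\ref{lem:inc} then allows $a=\varepsilon n$, which gives \eqref{eq:BG}. For $f(\omega)=\Gamma(\omega)-\bar B\theta$, Lemma~\ref{lem:inc} and \eqref{eq:BG} allow $a=\varepsilon\sqrt n$, which gives \eqref{eq:affine}.
\end{proof}

\subsection{Two Replacements}

\begin{lemma}\label{lem:res}
If $M$ is a matrix-valued function that is regular of order $2$, then
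\[
|\E\tr M(\omega_1)(Q_1-\bar Q)|\prec\varepsilon n .
\]
\end{lemma}

\begin{proof}
Multiply $I=\hat Q\nabla^2L(\hat\theta)$ by $M(\hat\omega)$, and take the trace and the expectation. Exchangeability and Lemma~\ref{lem:loo}(c) give
\begin{equation}\label{eq:ward}
\E\tr M(\hat\omega)(I-\tau\hat Q)=\E\tr M(\hat\omega)Q'(\tH_1+Y)+O_\prec(1).
\end{equation}
Put $M_1=M(\omega_1)$. Since $\|M(\hat\omega)-M_1\|\prec n^{-1/2}$ and $\hs{\hat Q-Q_1}\prec1$, the left side equals $\E\tr M_1(I-\tau Q_1)+O_\prec(\sqrt n)$.

For the right side, \eqref{eq:exp} and Lemma~\ref{lem:loo}(b) give
\[
M(\hat\omega)Q'=M_1Q_1+\mathcal Z_1s_1+\mathcal Z_2\tH_1+O_\prec(n^{-1/2}),
\]
where the linear maps
\begin{align*}
\mathcal Z_1x&=n^{-1}\bigl(\nabla_\omega M(\omega_1)[\cA x]\,Q_1+M_1Q_1T[Q_1x]Q_1\bigr),\\
\mathcal Z_2X&=-n^{-1}\partial_QM(\omega_1)[Q_1XQ_1]\,Q_1
\end{align*}
are independent of $z_1$. We have $\hs{\mathcal Z_1s_1+\mathcal Z_2\tH_1}\prec1$, $\hs{\tH_1}\prec n$, and $\hs Y\prec\sqrt n$. Applying Lemma~\ref{lem:loo}(c) to the singular vectors of $M_1Q_1$ also gives $\tr(M_1Q_1Y)\prec\sqrt n$. The right side of \eqref{eq:ward} therefore equals
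\[
\E\tr M_1Q_1B(\omega_1)+\E\tr\bigl((\mathcal Z_1s_1+\mathcal Z_2\tH_1)\tH_1\bigr)+O_\prec(\sqrt n).
\]

Each basis vector has an image of norm $\prec n^{-1/2}$ under $\mathcal Z_1$, so $\hs{\mathcal Z_1}\prec1$. The symmetric matrices have an orthonormal basis whose elements have trace norm at most $\sqrt2$. By regularity, each has an image of operator norm $\prec n^{-2}$ under $\mathcal Z_2$, so $\hs{\mathcal Z_2}\prec n^{-1/2}$. By \eqref{eq:two} and Lemma~\ref{lem:inc}, the expectation over $z_1$ of the second trace is bounded in absolute value by
\[
\hs{\mathcal Z_1}\,\cN(s)\cN(\tH)+\hs{\mathcal Z_2}\,\cN(\tH)^2\prec\varepsilon n,
\]
where $\cN$ is evaluated at $\omega=\omega_1$. Using \eqref{eq:BG}, we arrive at $|\E\tr M_1(I-Q_1\bar Q^{-1})|\prec\varepsilon n$. Applying this to $\bar QM$ in place of $M$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gauss}
We have $|\E\Gamma(\omega_1)+\tau\bar m|\prec n^{-1/2}$. If $f$ is real-valued and regular of order $4$, and $\bar\vartheta\sim N(\bar m,\bar\Sigma)$, then $|\E f(\omega_1)-\E f(\bar\vartheta,\bar Q)|\prec\varepsilon$.
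\end{lemma}

\begin{proof}
\emph{Step (i). A Stein equation.} Let $\phi:\R^p\to\R^p$ be regular of order $3$. Stationarity and exchangeability give $\E\langle\tau\hat\theta+\nabla\ell(\hat\theta;z_1),\phi(\hat\theta)\rangle=O_\prec(n^{-1})$. By Lemma~\ref{lem:loo}(a),
\[
\phi(\hat\theta)=\phi(\theta_1)-\nabla\phi(\theta_1)Q_1s_1/n+O_\prec(n^{-1}).
\]
By Lemma~\ref{lem:loo}(c), the vector $\nabla\ell(\hat\theta;z_1)-s_1$ has norm $\prec1$, and its inner product with $\phi(\theta_1)$ is $\prec n^{-1/2}$. Integrating over $z_1$, we obtain
\[
\E\langle\tau\theta_1+\Gamma(\omega_1),\phi(\theta_1)\rangle=n^{-1}\E\tr\bigl(G(\omega_1)\nabla\phi(\theta_1)Q_1\bigr)+O_\prec(n^{-1/2}).
\]
Constant $\phi$ gives the first claim. By \eqref{eq:affine}, we then have $\tau\theta_1+\Gamma(\omega_1)=\bar Q^{-1}(\theta_1-\bar m)+O_\prec(\varepsilon)$. On the right, replace $G(\omega_1)$ by $\bar G$ using \eqref{eq:BG}. Then replace $Q_1$ by $\bar Q$ using Lemma~\ref{lem:res} with $M=\bar G\nabla\phi$. Substituting $\bar Q\phi$ for $\phi$ gives
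\begin{equation}\label{eq:stein}
\E\langle\theta_1-\bar m,\phi(\theta_1)\rangle-\E\tr(\bar\Sigma\nabla\phi(\theta_1))=O_\prec(\varepsilon).
\end{equation}

\emph{Step (ii). Interpolation.} The matrix function $M(\omega)=n\int_0^1(\partial_Qf)(\theta,\bar Q+t(Q-\bar Q))\,dt$ is regular of order $2$, by duality between the trace and operator norms. Lemma~\ref{lem:res} gives $|\E f(\omega_1)-\E f(\theta_1,\bar Q)|\prec\varepsilon$.

Let $\zeta\sim N(0,\bar\Sigma)$ be independent of the sample, and put $\theta(t)=\bar m+(\theta_1-\bar m)\cos t+\zeta\sin t$. By Gaussian integration by parts, the derivative of $\E f(\theta(t),\bar Q)$ is $-\sin t$ times the left side of \eqref{eq:stein} with
\[
\phi(\theta)=\E_\zeta\nabla f\bigl(\bar m+(\theta-\bar m)\cos t+\zeta\sin t,\ \bar Q\bigr).
\]
This function is regular of order $3$. Integration over $t\in[0,\pi/2]$ completes the proof.
\end{proof}

\subsection{Combine the Results}

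\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:gauss} to $u^\top\Gamma$, $u^\top Bv$ and $u^\top Gv$, and take suprema over unit vectors. This gives
\[
|\E\Gamma(\bar\vartheta,\bar Q)+\tau\bar m|+\|\E B(\bar\vartheta,\bar Q)-\bar B\|+\|\E G(\bar\vartheta,\bar Q)-\bar G\|\prec\varepsilon .
\]
Hence $(\bar m,\bar\Sigma,\bar Q)$ has residual $\prec\varepsilon$. Lemma~\ref{lem:stab} gives a coupling with $\|\bar\vartheta-\vartheta\|_{L^2}\prec\sqrt\varepsilon$, so $|\E\Psi(\bar\vartheta)-\E\Psi(\vartheta)|\prec\sqrt\varepsilon$. We may assume $\Psi(0)=0$, so that $\Psi$ is regular of order $4$. Lemmas~\ref{lem:conc} and \ref{lem:gauss} give $|\Psi(\hat\theta)-\E\Psi(\bar\vartheta)|\prec\varepsilon$. The theorem follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
By Assumption~\ref{a:basic}(i) and (ii), the functions $|\theta-\theta^*|_F^2$ and $\E[\ell(\theta;z)-\ell(\theta^*;z)]$ have derivatives of orders $1$ to $4$ bounded by $C\Lambda^c(1+|\theta|)^c$. Enlarge $b$ and $\Lambda$, and apply Theorem~\ref{thm:main} and the Borel--Cantelli lemma.
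\end{proof}

\section{Proof of Theorem~\ref{thm:NI}}

\emph{Step (i). A least squares problem.} Put $t=\max\{\tau,1/\log n\}$. Consider the loss $e(\theta)^2/2$ with penalty $t$, where $e(\theta)=1-J^\top(\theta-\theta^*)$. Its estimator is
\[
\widetilde\theta_t=(\hat F+tI)^{-1}(\hat F\theta^*+\bar J),\qquad\bar J=n^{-1}\textstyle\sum_iJ_i .
\]
The marginals of $J$ have bounded moments by log-concavity, so Proposition~\ref{prop:linear} applies with $k=1$. For this loss,
\[
s=-\frac{e(\vartheta)J}{1+J^\top QJ/n},\qquad\nabla s=\frac{JJ^\top}{1+J^\top QJ/n}.
\]
With $\lambda=\lambda(t)$, consider the triple
\[
m=F(F+\lambda I)^{-1}\theta^*,\qquad\Sigma=\frac{1+\cR(t)}nF(F+\lambda I)^{-2},\qquad Q=\frac\lambda t(F+\lambda I)^{-1}.
\]
It has size $\prec1$, since $t\le\lambda\le t+\tr F/n$ and $1-d_2\ge t/\lambda$. Direct calculation gives $1+\tr(FQ)/n=\lambda/t$, $\E|\vartheta-\theta^*|_F^2=\cR(t)$, and $\E e(\vartheta)^2=1+\cR(t)$.

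An isotropic log-concave law on $\R^p$ has Poincar\'e constant $O(\log p)$ \cite{klartag}. Hence $\Var(J^\top WJ)\le Cp\log p\,\|W\|^2$ for symmetric $W$. By Cauchy--Schwarz, replacing the denominators above by $\lambda/t$ changes $\E s$, $\E\nabla s$ and $\E ss^\top$ by $\prec n^{-1/2}$ in operator norm. Similarly,
\[
\|\E[e(\vartheta)^2JJ^\top]-(1+\cR(t))F\|_1=\sup_{\|W\|\le1}\Cov(e(\vartheta)^2,J^\top WJ)\prec\sqrt n .
\]
After these replacements, the three expectations become $(t/\lambda)F(m-\theta^*)$, $(t/\lambda)F$, and $(t/\lambda)^2(1+\cR(t))F$. These values satisfy \eqref{eq:FP} exactly. The triple thus has residual $\prec n^{-1/2}$. Lemma~\ref{lem:stab} and Theorem~\ref{thm:main} give, almost surely,
\begin{equation}\label{eq:ls}
|\widetilde\theta_t-\theta^*|_F^2-\cR(t)\to0,\qquad|(\hat F+tI)^{-1}\bar J|_F^2-\mathcal V(t)\to0 .
\end{equation}
The second limit is the first with $\theta^*$ replaced by $0$ in $e$.

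\emph{Step (ii). Reduction to least squares.} Let $\bar w=n^{-1}\sum_iw(z_i)$. For $\eta>0$, the matrix Bernstein inequality \cite{tropp} gives
\[
\mathbb P(\|\bar w\|\ge\eta\tau)\le2p\exp\Bigl(-\frac{n\eta^2\tau^2/2}{\nu^2+\kappa\eta\tau/3}\Bigr).
\]
This is summable in $n$, so $\|\bar w\|/\tau\to0$ almost surely. On $\mathcal E_n$, expand $\nabla L(\hat\theta)=0$ about $\theta^*$ and use $\nabla^2L(\theta^*)=\hat F-\bar w+\tau I$. We obtain
\[
|\hat\theta-\widetilde\theta_\tau|\le\tau^{-1}\Bigl(2r_0\|\bar w\|+2r_0^2\bigl(\textstyle\sum_j\beta_j^2\bigr)^{1/2}\Bigr)\to0 .
\]
Also $\tau\|(\nabla^2L(\theta^*))^{-1}-(\hat F+\tau I)^{-1}\|\to0$. Hence $|V+(\hat F+\tau I)^{-1}\bar J|\to0$. If $\overline\tau>0$, then $t=\tau$ for large $n$, and \eqref{eq:ls} proves the theorem.

\emph{Step (iii). The case $\overline\tau=0$.} The vectors $\bar J$ and $\hat F\theta^*$ lie in the range of $\hat F$. For $x$ in this range,
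\[
|(\hat F+\tau I)^{-1}x-(\hat F+tI)^{-1}x|\le(t/\lambda_+)\,|(\hat F+tI)^{-1}x| .
\]
It remains to show that $\cR$ and $\mathcal V$ are bounded and Lipschitz near zero, uniformly in large $n$. If $\gamma<1$, then $d_2\le p/n$. If $\gamma>1$, then $d_1\le1$ implies $\lambda\ge(p/n-1)\underline\lambda$ and $d_2\le\overline\lambda/(\overline\lambda+\lambda)$. In both cases $1-d_2$ is bounded below. Since $d\lambda/dt=1/(1-d_2)$ and $F\succeq\underline\lambda I$, the claim follows. \qed

\section{Proof for Applications}

When $\Lambda=n^{o(1)}$, the factors hidden in a deterministic bound $\prec$ can be absorbed by enlarging $b$ and $\Lambda$, with $\Lambda$ still of size $n^{o(1)}$. We use this to verify Assumption~\ref{a:inc}.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Take $g=X\theta+x_0$, so that Assumption~\ref{a:basic}(ii) holds. For independent positive semidefinite matrices $A_i$, \cite[Theorem A.1]{cgt} gives
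\[
\Bigl\|\,\bigl\|\textstyle\sum_iA_i\bigr\|\,\Bigr\|_{L^q}\le2\bigl\|\sum_i\E A_i\bigr\|+C(q+\log p)\bigl\|\max_i\|A_i\|\bigr\|_{L^q}.
\]
Take $A_i=X_i^\top X_i/n$ and use $\|A_i\|\le\tr A_i$. The last norm is then at most $C_qn^{1/q}p/n$, and Assumption~\ref{a:basic}(iii) follows.

Let primes refer to an independent observation, and evaluate all derivatives at the proximal points. The singular values $\sigma_i$ of $XX'^\top$ satisfy $\sum_i\sigma_i^2\prec n$, by Minkowski's inequality conditionally on $X'$. Hence
\[
|\langle\nabla^2\ell,\nabla^2\ell'\rangle|\le\|\nabla^2\psi\|\,\|\nabla^2\psi'\|\sum_i\sigma_i^2\prec n .
\]
Let $S$ and $S'$ be the two tensors $\nabla^3\psi$, written in the left and right singular bases. Then
\begin{align*}
|\langle\nabla^3\ell,\nabla^3\ell'\rangle|&=\Bigl|\sum_{i,j,l}\sigma_i\sigma_j\sigma_lS_{ijl}S'_{ijl}\Bigr|\\
&\le\Bigl(\sum_{i,j,l}\sigma_i^2S_{ijl}^2\Bigr)^{1/2}\Bigl(\sum_{i,j,l}\sigma_j^2\sigma_l^2S_{ijl}'^2\Bigr)^{1/2}\prec\sqrt k\,n^{3/2},
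\end{align*}
because $\max_i\sum_{j,l}S_{ijl}^2\prec k$ and $\sum_iS_{ijl}'^2\le\|S'\|^2$. This is Assumption~\ref{a:inc}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nets}]
Before and after localization, $\ell\ge0$ and $\ell(0;z)=\log2$. For $\tau\ge2$, every minimizer therefore lies in the unit ball, where the two objectives agree. The map $\pi$ and its derivatives are bounded independently of the dimension. The function $\rho$ is convex, $|\rho'|\le1$, and its higher derivatives are bounded.

We use two general facts. First, for a $c_0$-sub-Gaussian pair $(x,X)$, Bernstein's inequality and a union bound over $\frac14$-nets of the unit sphere, in dimension at most $c_0n$, give
\begin{equation}\label{eq:net}
\mathbb P\Bigl(\sup_{|u|=|v|=1}\frac1n\sum_i\bigl\{(x_i^\top u)^2+(u^\top X_iv)^2\bigr\}>Ct\Bigr)\le e^{-nt},\qquad t\ge1 .
\end{equation}
Second, suppose $r$ is bounded. Each term in the chain rule for $\nabla^2\ell$ or $\nabla^3\ell$ is a scalar $\prec1$ times a tensor product of derivatives of the coordinates $g_a$. Its inner product with an independent copy factorizes, and each gradient contributes $\prec\sqrt n$. By the triangle inequality for $\cN$, Assumption~\ref{a:inc} follows if, at the proximal points,
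\begin{equation}\label{eq:suff}
\langle\nabla^2g_a,\nabla^2g_a'\rangle\prec n,\qquad\langle\nabla^3g_a,\nabla^3g_a'\rangle\prec\varepsilon^2n^2 .
\end{equation}

(a) Take $g=\varphi_\theta$. Its derivatives of order $j\ge2$ are block diagonal, so $\|\nabla^jg\|\le C$. Hence $|\nabla g(\theta)-\nabla g(0)|\le C|\theta|$, and Assumption~\ref{a:basic} follows as in the previous proof. We have $\nabla^2\ell\succeq-CI$, which gives Assumption~\ref{a:curv} for large $\tau_0$. Finally, $\hs{\nabla^2g}^2\le Cp$ and $\hs{\nabla^3g}^2\le Cpk$, which give \eqref{eq:suff}.

(b) Take the linear map $g(\theta)=(A_0x,A_1,\dots,A_D)$, and let $\psi$ be the rest of the localized loss. The derivatives of the coordinatewise $\tanh$ are bounded in operator norm, and $k^{-1/2}|a_l|\le1$. By induction over the layers, the derivatives of $\psi$ are bounded independently of the width. Thus $\nabla^2\ell[v,v]\ge-C|g(v)|^2$. We have $|g(v)|^2\le Cn|v|^2$ for all $v$, and $\E|g(u)|^2\le C|u|^2$ for deterministic $u$. These bounds and \eqref{eq:net} give Assumption~\ref{a:curv}. Proposition~\ref{prop:linear} applies with $r=n^{o(1)}$, and the factor $r^{1/4}$ is absorbed in $\Lambda$.

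(c) Take $g=(x^\top\theta,\theta^\top X\theta,|\theta|^2)$ and $\psi(t)=\rho(y(t_1+\chi(t_3)^2t_2))$. Assumption~\ref{a:basic} follows from sub-Gaussianity and \eqref{eq:net}. We have $\nabla^3g=0$ and $\langle X,X'\rangle\prec n$, so \eqref{eq:suff} holds.

Put $P(\theta)=\pi(\theta)^\top X\pi(\theta)$. Then $\nabla^2\ell[v,v]\ge-|\nabla^2P[v,v]|$, and $\|\nabla^jP\|\le C\sqrt n$ for $j\le3$. This gives Assumption~\ref{a:curv}(i). For unit $u$, $\nabla^2P(\theta)[u,u]$ is a sum of two terms $a^\top Xa'$ with bounded vectors $a,a'$ that depend only on $\theta$ and $u$. So \eqref{eq:net} gives (iii), and $\E|\nabla^2P(\theta)[u,u]|\le C$. In (ii), the bound $|\nabla\ell|\le C\sqrt n$ implies $\E|h|\le C/\sqrt n$. Moreover,
\[
|\nabla^2P(\theta+h)[u+v,u+v]|\le|\nabla^2P(\theta)[u,u]|+C\sqrt n\bigl(|h||u|^2+|u||v|+|v|^2\bigr).
\]
The right side has expectation at most $C(|u|^2+n\E|v|^2)$, which proves (ii).
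\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose an $n\times n\times n$ tensor $S$ with entries $\pm n^{-1/2}$ and $\|S\|\le C$. Random signs have this property with positive probability, by Hoeffding's inequality and a net argument. For $\theta=(u_1,u_2,u_3)\in\R^{3n}$ and $z\sim N(0,I_{3n})$, put
\[
\Psi(\theta)=\eta\,\chi(|\theta|^2/4)\,S[u_1,u_2,u_3],\qquad\ell(\theta;z)=\Psi(\theta)-z^\top\theta .
\]
The constant $\eta>0$ is chosen so that $\|\nabla^2\Psi\|\le1/8$. Assumptions~\ref{a:basic} and \ref{a:curv} hold with $g=(z^\top\theta,\theta)$. Assumption~\ref{a:inc} holds with $\varepsilon=1$, since $\hs{\nabla^2\Psi}\le\sqrt p$ and $\hs{\nabla^3\Psi}\le Cp$.

Changing the signs of any two blocks, in both $\theta$ and $z$, preserves the model. By uniqueness in Theorem~\ref{thm:fp}, $m=0$ and $\Sigma$ is block diagonal. Changing the sign of one block then preserves the law of $\vartheta$ and reverses the sign of $\Psi$. Hence $\E\Psi(\vartheta)=0$.

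The estimator minimizes $\Psi(\theta)+|\theta-\bar z|^2/2$, where $\bar z\sim N(0,I/n)$ is the sample mean. Comparing with the point $\bar z-\nabla\Psi(\bar z)/2$ gives $\Psi(\hat\theta)\le\Psi(\bar z)-|\nabla\Psi(\bar z)|^2/4$. We have $\E\Psi(\bar z)=0$, and $|\bar z|<2$ except with exponentially small probability. The first block of the gradient alone gives
\[
\E|\nabla\Psi(\bar z)|^2\ge\eta^2\hs S^2/n^2-o(1)=\eta^2-o(1).
\]
Therefore $\limsup_n\E\Psi(\hat\theta)\le-\eta^2/4$.
\end{proof}

\end{document}
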